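# On the Minimal Fourier Degree of Symmetric Functions with Few Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\{0,1\}^k\to\mathbb R$ be a symmetric function that takes at most $m$ distinct values and is not of the form $a+b(-1)^{|x|}$. We prove that under every product distribution with full support, $f$ has a nonzero Fourier coefficient at a nonempty set of size $O(m\sqrt k\log^{3/2}k)$. The implied constant is absolute, and both the values and the biases may be arbitrary real numbers.

We give two applications. First, a nonconstant real polynomial with at most $m$ distinct values on $\{0,\ldots,n\}$ has degree at least $n-O(m\sqrt n\log^{3/2}n)$. Hence a nonconstant polynomial of degree at most $0.99n$ takes at least $n^{1/2-o(1)}$ values there. For degree $\Theta(n)$, the earlier bounds known to us guarantee only a constant number of values. Second, symmetric Boolean $k$-juntas on $n$ variables can be learned under any unknown product distribution with biases in $[c,1-c]$ in time $n^{O(\sqrt k\log^{3/2}k)}\cdot\mathrm{poly}(c^{-k},n,\log(1/\delta))$, where $\delta$ is the failure probability. Shpilka and Tal obtained the exponent $O(k^{0.525})$ for the uniform distribution.

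## 1 Introduction

Two known theorems restrict the ends of the Fourier spectrum of a symmetric Boolean function on $k$ bits. Von zur Gathen and Roche [GR97] showed that a nonconstant function has degree $k-o(k)$. Shpilka and Tal [ST10] showed that, apart from constants and parities, some nonempty set of size $O(k^{0.525})$ carries a nonzero coefficient. Both proofs reduce binomial sums modulo primes and then lift the congruences to equalities. This needs the distribution to be uniform and the values to be small integers.

We ask whether these assumptions belong to the phenomenon or only to its proofs. The question already arises for three values, a case to which [ST10, Section 5] reduces the Boolean problem. Any two reals can be rescaled to $0$ and $1$, but three reals cannot in general be rescaled to small integers.

For example, let $n$ be even. The polynomial that interpolates $\binom n{n/2}$ at $0$, $-(-1)^{n/2}$ at $n/2$, and $0$ at the other points of $\{0,\ldots,n\}$ has degree less than $n$. Two of its three values coincide modulo every prime in $(n/2,n]$, so those primes cannot tell them apart. Could a better choice of three values, or of a hundred, bring the degree down to $0.99n$? We show that even $n^{0.49}$ values cannot, for large $n$.

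**Learning juntas.** A $k$-junta is a function of $n$ bits that depends on at most $k$ of them. Mossel, O'Donnell and Servedio [MOS04] learn symmetric juntas from uniform examples by searching for a low-order Fourier coefficient. The minimal Fourier degree is the exponent of $n$ in their running time. They also noted that for almost every product distribution, each relevant variable is correlated with the label. This leaves the exceptional distributions, of which the uniform one is only an example. Our bound covers them as well.

### 1.1 Our results

Call a symmetric function *parity-like* if it equals $a+b(-1)^{|x|}$ for some reals $a,b$. The Boolean parity-like functions are the two constants, parity and its negation. For $\mu\in(0,1)^k$, let $\hat f_\mu(S)$ denote the Fourier coefficients under the product distribution with $\Pr[x_i=1]=\mu_i$ (see Section 2.1). All implied constants in this paper are absolute.

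**Theorem 1.1.** *Let $\mu\in(0,1)^k$. Let $f:\{0,1\}^k\to\mathbb R$ be symmetric, take at most $m$ distinct values, and not be parity-like. Then $\hat f_\mu(S)\ne0$ for some nonempty $S$ with $|S|=O(m\sqrt k\log^{3/2}k)$.*

The first application extends the theorem of [GR97] from two values to polynomially many arbitrary values.

**Theorem 1.2.** *Let $n\ge2$. A nonconstant real polynomial that takes at most $m$ distinct values on $\{0,\ldots,n\}$ has degree at least $n-O(m\sqrt n\log^{3/2}n)$.*

With real biases a nonzero coefficient can be arbitrarily small, so learning needs a quantitative statement. We prove one for Boolean functions.

**Theorem 1.3.** *Let $0<c\le1/2$ and $\mu\in[c,1-c]^k$. Let $f:\{0,1\}^k\to\{0,1\}$ be symmetric and not parity-like. Then there are a set $S$ of size $O(\sqrt k\log^{3/2}k)$ and $a\in\{0,1\}^S$ such that*
$$\big|\mathbf E[f\mid x_S=a]-\mathbf E[f]\big|\ge(c/150)^k.$$

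**Theorem 1.4.** *Given $k\ge2$ and $0<c\le1/2$, symmetric Boolean $k$-juntas on $n$ bits can be learned exactly, with probability $1-\delta$, from random examples drawn from any unknown product distribution with biases in $[c,1-c]$. The running time is $n^{O(\sqrt k\log^{3/2}k)}\cdot\mathrm{poly}(c^{-k},n,\log(1/\delta))$.*

Theorems 1.1 and 1.2 give no information once $m$ exceeds the square root of the length. They do not settle the constant bounds conjectured for Boolean functions in [GR97, MOS04].

### 1.2 Proof technique

Write $f(x)=F(|x|)$ and suppose that levels $1,\ldots,2D$ of $f$ vanish. Fixing $D$ bits produces $D+1$ shifts of $F-\mathbf E[f]$. Each shift is orthogonal to all polynomials of degree at most $D$, with respect to the law of the weight of the remaining bits.

By pigeonhole, a combination $G$ of these shifts with small integer coefficients vanishes on about $D/m$ consecutive points around the mode of that law. If $G$ is identically zero, then $F$ satisfies a short recurrence, and we deduce that $f$ is parity-like. Otherwise we look for a test polynomial under which one nonzero value of $G$ outweighs all the others. This contradicts orthogonality.

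For integer-valued $F$ one would isolate the first nonzero value of $G$, which has absolute value at least $1$. With real values this fails, because the first value may be arbitrarily small compared with later ones. Two facts replace integrality.

- The values of $G$ occupy only $O(m)$ orders of magnitude in base $k$, however far apart these are. So the running maximum of $|G|$ is essentially a staircase with $O(m)$ steps.
- For any such staircase, a low-degree polynomial isolates the beginning of *some* step. To find it, we place mutually repelling points in the field defined by the staircase. At equilibrium the two closest points are very close, and one of them sits at the beginning of a step. The polynomial vanishing at all the other points is the required test.

The second fact (Lemma 4.6) is the main new tool. It does not depend on the heights of the steps, which is why our bounds do not depend on the values of $f$.

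### 1.3 Related work

Counting roots shows that a nonconstant polynomial with $m$ values on $\{0,\ldots,n\}$ has degree at least $(n+1)/m$. For $m=2$, [GR97] bounds the deficit $n-\deg$ by the gaps between primes. Cohen, Shpilka and Tal [CST12] proved degree $n-o(n)$ when the values lie in $\{0,\ldots,n-1\}$. For $\{-1,0,1\}$, their bound as quoted in [ST10] is $n-O(n/\log\log n)$. These results depend on the sizes of the values. For three or more unrestricted values we know of no earlier bound of the form $n-o(n)$. Arbitrary finite ranges also appear in Filmus's work on juntas on the slice [Fil22].

For Boolean functions under the uniform distribution, the minimal Fourier degree was bounded by about $2k/3$ in [MOS04], by $O(k/\log k)$ in [KLM+09], and by $O(k^{0.525})$ in [ST10].

The closest work is that of Sun and Wang [SW26]. Without using prime gaps, they prove degree $n-O(n^{1/3}\log^{2/3}n)$ for two values, and deduce the corresponding Fourier bound for balanced Boolean functions under the uniform distribution. In those cases their bound is stronger than ours. Their proof also uses a pigeonhole annihilator, an isolating test polynomial and Mahler measures, and it relies on the values being bounded integers.

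Tests that isolate a first coefficient were used by Borwein, Erdélyi and Kós [BEK99]. Our equilibrium points are weighted Fekete points [SaT97], and the balance of forces that we use goes back to Stieltjes. A qualitative relative of our results is the theorem of Szegő and Helson that an infinite, finite-valued sequence with a spectral gap is periodic; see [BSW17].

### 1.4 Organization

Section 2 collects notation and classical facts. Section 3 derives Theorem 1.4 from Theorem 1.3. Section 4 proves Theorems 1.1 and 1.3, and Section 5 proves Theorem 1.2.

## 2 Preliminaries

Logarithms are natural, and roots are counted with multiplicity. For a polynomial $w(z)=\sum_jw_jz^j$ and a sequence $H$, write
$$\|w\|_1=\sum_j|w_j|,\qquad (w\star H)(i)=\sum_jw_jH(i+j).$$

**Fact 2.1** (Newton's inequalities)**.** *If $\sum_{i=0}^NK(i)z^i$ has positive coefficients and only real roots, then for $0<i<N$,*
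$$K(i)^2\ge\Big(1+\frac1i\Big)\Big(1+\frac1{N-i}\Big)K(i-1)K(i+1).$$

**Fact 2.2** ([ET50])**.** *If $w$ has degree $d$ and $w_0\ne0$, then any ray from the origin contains at most $16\sqrt{d\log(\|w\|_1/\sqrt{|w_0w_d|})}$ roots of $w$.*

**Fact 2.3** ([PS76, Part V, Problem 75])**.** *Let $P_j$ be nonzero real polynomials and let $\alpha_j>0$ be distinct. Then $\sum_jP_j(x)\alpha_j^x$ has at most $\sum_j(\deg P_j+1)-1$ real zeros.*

**Fact 2.4** (Chebyshev)**.** *If $\deg p\le s$ and $u$ is real with $|u|\ge1$, then $|p(u)|\le(2|u|)^s\max_{[-1,1]}|p|$.*

The Mahler measure of $\gamma=a\prod(z-\zeta)$ is $M(\gamma)=|a|\prod\max(1,|\zeta|)$. It is multiplicative, is unchanged when the coefficients are reversed, and is at most their Euclidean norm. A sublattice of $\mathbb Z^n$ is *primitive* if it contains every integer point of its real span. A primitive lattice has the same determinant as the lattice of integer vectors orthogonal to it.

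The next lemma combines two recurrences. Its proof is in Appendix A.

**Lemma 2.5.** *Let $H$ be a real sequence on $\{0,\ldots,N+d\}$. Let $w\neq0$ have degree at most $d$, and let $\kappa$ have degree exactly $N$. Suppose that $(w\star H)(i)=0$ for $0\le i<N$ and $(\kappa\star H)(j)=0$ for $0\le j\le d$. Then $\gamma=\gcd(w,\kappa)$ satisfies $(\gamma\star H)(i)=0$ for $0\le i\le N+d-\deg\gamma$.*

### 2.1 Representations of symmetric functions

We identify a symmetric $f$ with the sequence $F$ on $\{0,\ldots,k\}$ given by $f(x)=F(|x|)$. Under the product distribution with biases $\mu$, the functions
$$\phi_S(x)=\prod_{i\in S}\frac{x_i-\mu_i}{\sqrt{\mu_i(1-\mu_i)}}$$
form an orthonormal basis, and $\hat f_\mu(S)=\mathbf E[f\phi_S]$. Define
$$\eta_t(f)=\max_{|S|\le t,\ a\in\{0,1\}^S}\big|\mathbf E[f\mid x_S=a]-\mathbf E[f]\big|.$$
Since $\mathbf E[f\mid x_S]=\sum_{T\subseteq S}\hat f_\mu(T)\phi_T$, we have $\eta_t(f)=0$ exactly when $\hat f_\mu(S)=0$ for all $1\le|S|\le t$.

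## 3 Learning symmetric juntas

We adapt the algorithm of [MOS04]. The version below does not need to know the biases. Let $t\le k$ be the bound on $|S|$ from Theorem 1.3, and put $\epsilon=(c/150)^k/k$.

> **Algorithm 1: finding a relevant variable**
>
> 1. Draw $O(c^{-k}(n+\log(1/\delta)))$ examples. Use Gaussian elimination to look for a consistent affine function over $\mathbb F_2$. If there is one, return one of its variables, or report that it is constant.
> 2. Otherwise, estimate $\mathbf E[f\mid x_S=a]$ to within $\epsilon/5$ for all $|S|\le t$ and all $a$. Return an index $j$ such that adding a condition on $x_j$ changes some estimate by more than $\epsilon/2$.

*Proof of Theorem 1.4.* An affine function other than $f$ disagrees with $f$ with probability at least $c^k$. Indeed, if it involves an irrelevant variable the probability is at least $c$, and otherwise both functions depend only on the junta variables. By a union bound over the $2^{n+1}$ affine functions, with high probability Step 1 finds $f$ if $f$ is affine and finds nothing otherwise.

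Suppose that $f$ is not affine. Take $S$ and $a$ from Theorem 1.3, and impose the conditions $x_j=a_j$ one at a time. One of them changes the conditional expectation by at least $\epsilon$. A condition on an irrelevant variable never changes it. So Step 2 returns a relevant variable whenever the estimates are accurate. There are $n^{O(t)}$ estimates, and each conditioning event has probability at least $c^k$. Hoeffding's inequality gives the claimed running time for one call.

After finding $x_j$, run the algorithm on both restrictions of $x_j$. If both are constant, no relevant variable remains. Otherwise continue with a nonconstant restriction. It is symmetric in the remaining junta variables, so it depends on all of them. This takes at most $2k+1$ calls, which we run with failure probability $\delta/(2k+2)$ each. Examples for the restrictions are obtained by rejection, at a cost factor of at most $c^{-k}$. Finally, $\mathrm{poly}(c^{-k},\log(1/\delta))$ further examples reveal the truth table. □

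## 4 Fourier spectrum of symmetric functions

Throughout this section, $f$ is symmetric with values among the distinct reals $v_1,\ldots,v_m$. Put
$$D=\big\lceil600\,m\sqrt k\log^{3/2}k\big\rceil,\qquad N=k-D,\qquad R=\lfloor D/4m\rfloor,\qquad\eta=\eta_{2D}(f).$$
We assume $k\ge2$ and $2D<k$, since otherwise Theorem 1.1 is trivial. In particular $k>10^5$ and $R\ge D/8m$.

### 4.1 Fixing D bits

Let $H=F-\mathbf E[f]$, and define
$$K(i)=\Pr[x_{D+1}+\cdots+x_k=i],\qquad\kappa(z)=\sum_{i=0}^NK(i)z^i=\prod_{l>D}(1-\mu_l+\mu_lz).$$
Let $i_0$ maximize $K$. Fixing the first $D$ bits to a string of weight $j$ gives
$$|(\kappa\star H)(j)|\le\eta\qquad(0\le j\le D).\tag{1}$$
For a polynomial $q$, write $\|q\|=\max\{|q(i)|:i=0,\ldots,N\}$.

**Lemma 4.1.** *If $\deg q\le D$ and $0\le j\le D$, then*
$$\Big|\sum_{i=0}^NK(i)q(i)H(i+j)\Big|\le3^N\|q\|\,\eta.$$

*Proof.* Condition on the first $D$ bits being a given string of weight $j$, and let $i$ be the weight of the other bits. Then $\binom ir$ is the sum of the indicators of $\binom Nr$ events, each saying that $r$ given bits equal $1$. For $r\le D$, each such event fixes at most $2D$ bits in total. Hence
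$$\Big|\sum_iK(i)\binom irH(i+j)\Big|\le\binom Nr\eta.$$
In the expansion $q(i)=\sum_{r\le D}q_r\binom ir$, the coefficient $q_r$ is an $r$-th difference of $q$ at $0$, so $|q_r|\le2^r\|q\|$. Now sum over $r$. □

**Lemma 4.2.** *There is a nonzero integer polynomial $w$ with $\deg w\le D$, $\|w\|_1\le k^2$ and $w(1)=0$, such that the sequence $G=w\star F=w\star H$ on $\{0,\ldots,N\}$ vanishes whenever $|i-i_0|<R$.*

*Proof.* For each such $i$ and each $l\le m$, consider the linear form $\sum_{j:F(i+j)=v_l}w_j$. There are at most $2Rm\le D/2$ forms. On $\{0,\ldots,k\}^{D+1}$ each takes values in $\{0,\ldots,k^2\}$. Since $(k+1)^{D+1}>(k^2+1)^{D/2}$, two vectors agree on all the forms. Let $w$ be their difference. Adding the $m$ forms at $i_0$ gives $w(1)=0$. □

Fix this $w$ and $G$. Every value of $G$ has the form $\sum_lu_lv_l$ with integers $|u_l|\le k^2$. This limits the number of orders of magnitude of $G$.

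**Claim 4.3.** *If $g_1,\ldots,g_r$ are nonzero values of $G$ and $|g_{j+1}|\ge k|g_j|$ for all $j<r$, then $r\le5m$.*

*Proof.* The $k^r$ sums $\sum_je_jg_j$ with $e_j\in\{0,\ldots,k-1\}$ are distinct, because $(k-1)\sum_{i<j}|g_i|<|g_j|$. As $r\le k$, each sum has the form $\sum_lu_lv_l$ with integers $|u_l|<k^4$. Thus $k^r\le(2k^4)^m\le k^{5m}$. □

### 4.2 Proof of Theorem 1.1

The main step is the following lemma, which is proved in Section 4.3.

**Lemma 4.4.** *If $G$ is not identically zero, then there are an index $i^*$ with $G(i^*)\ne0$ and a polynomial $q$ of degree at most $D$ such that $q(i^*)=1$, $\|q\|\le e^{3k}$, and*
$$\sum_{i\ne i^*}K(i)|G(i)q(i)|\le\tfrac12K(i^*)|G(i^*)|.$$

**Corollary 4.5.** *If $G$ is not identically zero, then $\eta\ge e^{-5k}K(i^*)|G(i^*)|>0$.*

*Proof.* By Lemmas 4.4 and 4.1,
$$\tfrac12K(i^*)|G(i^*)|\le\Big|\sum_iK(i)q(i)G(i)\Big|\le\|w\|_1\,3^Ne^{3k}\eta\le\tfrac12e^{5k}\eta.\qquad\square$$

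*Proof of Theorem 1.1.* Suppose that $\hat f_\mu(S)=0$ for all $1\le|S|\le2D$. We show that $f$ is parity-like.

We have $\eta=0$, so $G$ is identically zero by Corollary 4.5. By (1) and Lemma 2.5, the whole sequence $H$ satisfies the recurrence with characteristic polynomial $\gamma=\gcd(w,\kappa)$. Let $r=\deg\gamma$. All roots of $\kappa$ are negative reals. Apply Fact 2.2 to the integer polynomial $w$, after removing any factors of $z$. This gives
$$r\le16\sqrt{2D\log k}\le16\sqrt{k\log k}.$$

Solving the recurrence, we get $(-1)^iH(i)=\psi(i)$ for $0\le i\le k$, where
$$\psi(x)=\sum_jP_j(x)\alpha_j^x,\qquad\alpha_j>0,\qquad\sum_j(\deg P_j+1)\le r.$$
Suppose that $\psi$ is not constant. By Fact 2.3 it takes each real value at most $r$ times. It takes at most $2m$ values on $\{0,\ldots,k\}$, so
$$k+1\le2mr\le32m\sqrt{k\log k}<D,$$
which is false. Hence $\psi$ is a constant $b$, and $F(i)=\mathbf E[f]+b(-1)^i$. □

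### 4.3 Isolating one step of a staircase

**Lemma 4.6.** *Let $\sigma_1<\cdots<\sigma_r$, let $0<h_1<\cdots<h_r$, and let $\lambda,g>0$. Put $\sigma_{r+1}=\infty$ and*
$$\omega(u)=h_je^{-\lambda u}\qquad(\sigma_j\le u<\sigma_{j+1}).$$
*Suppose that a positive integer $s$ satisfies*
$$\lambda g(s-r)\ge4r(1+\log s).\tag{2}$$
*Then there are $j\le r$ and a real polynomial $p$ of degree $s-2$ with $p(\sigma_j)=1$ such that*
$$\omega(u)|p(u)|\le\tfrac13\,\omega(\sigma_j)\qquad\text{whenever }u\ge\sigma_1\text{ and }|u-\sigma_j|\ge g.$$

*Proof.* Maximize
$$\Psi(z_1,\ldots,z_s)=\prod_a\omega(z_a)\prod_{a<b}|z_a-z_b|$$
over $[\sigma_1,\infty)^s$. The maximum exists because $\Psi$ is upper semicontinuous and tends to $0$ at infinity. It is positive, so we may order the maximizing points as $z_1<\cdots<z_s$. Put
$$\Phi_a=\sum_{b\ne a}\frac1{z_a-z_b}.$$
Moving a point slightly to the right keeps it on the same step, so $\Phi_a\le\lambda$ for every $a$. Call $z_a$ *pinned* if it is one of the $\sigma_j$. An unpinned point can move in both directions, so it satisfies $\Phi_a=\lambda$. Let $\rho$ be the smallest gap between consecutive points.

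*The smallest gap is short.* Since $|z_a-z_b|\ge|a-b|\rho$, every $\Phi_a$ is at least $-(1+\log s)/\rho$. At most $r$ points are pinned, and the terms of $\sum_a\Phi_a$ cancel in pairs. Therefore
$$0=\sum_a\Phi_a\ge\lambda(s-r)-\frac{r(1+\log s)}\rho.$$
By (2), $\rho\le g/4$.

*The smallest gap starts at a pinned point.* Let $z_{a+1}-z_a=\rho$. Then
$$\Phi_{a+1}-\Phi_a=\frac2\rho-\sum_{b\ne a,a+1}\frac\rho{(z_a-z_b)(z_{a+1}-z_b)}>\frac2\rho-\frac2\rho\sum_{l=1}^\infty\frac1{l(l+1)}=0.$$
So $\Phi_a<\Phi_{a+1}\le\lambda$, and $z_a=\sigma_j$ for some $j$.

Now take
$$p(u)=\prod_{b\ne a,a+1}\frac{u-z_b}{z_a-z_b}.$$
Replacing $z_a$ by any $u\ge\sigma_1$ cannot increase $\Psi$. Hence
$$\omega(u)\,|p(u)|\,|u-z_{a+1}|\le\omega(\sigma_j)\,\rho.$$
If $|u-\sigma_j|\ge g$, then $|u-z_{a+1}|\ge g-\rho\ge3\rho$, and the lemma follows. □

*Proof of Lemma 4.4.* We bound $K|G|$ by a staircase weight, apply Lemma 4.6 to a root of that weight, and raise the resulting polynomial to a power.

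*The staircase.* By Fact 2.1,
$$K(i)^2\ge(1+4/k)K(i-1)K(i+1)\ge e^{2/k}K(i-1)K(i+1).$$
Since $i_0$ is a mode, induction gives $K(i_0+y+1)\le e^{-2y/k}K(i_0+y)$ for $y\ge0$, and likewise to the left. For $y\ge1$ we have $(2y+1)/2k\le2y/k$. So on each side of $i_0$, the quantity $K(i_0+y)e^{y^2/2k}$ is nonincreasing in $|y|$ for $|y|\ge1$.

For integers $y\ge0$, let
$$B(y)=e^{y^2/2k}\max_{i=i_0\pm y}K(i)|G(i)|,$$
where indices outside $\{0,\ldots,N\}$ contribute $0$. Let $y_1$ be the least $y$ with $B(y)>0$. For as long as possible, let $y_{j+1}$ be the least $y>y_j$ with $B(y)\ge kB(y_j)$. This produces $R\le y_1<\cdots<y_r$.

For at least half of the $y_j$, the maximum in $B(y_j)$ is attained on the same side of $i_0$. By the monotonicity above, the corresponding values of $|G|$ grow by a factor of at least $k$ each time. Claim 4.3 gives $r\le10m$.

*The test polynomial.* Put $L=\lceil4\log k\rceil\le5\log k$. We apply Lemma 4.6 with
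$$\sigma_j=y_j^2,\qquad h_j=B(y_j)^{1/L},\qquad\lambda=\frac1{2kL},\qquad g=R,\qquad s=\Big\lfloor\frac D{2L}\Big\rfloor.$$
Here $s\ge D/4L\ge2r$. Condition (2) holds because
$$\lambda g(s-r)\ge\frac1{2kL}\cdot\frac D{8m}\cdot\frac D{8L}\ge\frac{600^2}{3200}\,m\log k\ge80m\log k\ge4r(1+\log s).$$
Let $j$ and $p$ be given by the lemma. Choose $y^*=\pm y_j$ so that $i^*=i_0+y^*$ attains the maximum in $B(y_j)$, and define
$$q(i_0+y)=\frac{y+y^*}{2y^*}\,p(y^2)^L.$$
Then $\deg q\le2L(s-2)+1\le D$, $q(i^*)=1$ and $q(i_0-y^*)=0$. Also $K(i^*)|G(i^*)|=\omega(\sigma_j)^L$.

Consider any $i=i_0+y$ with $G(i)\ne0$ and $|y|\ne y_j$. Then $y^2\ge\sigma_1$ and $|y^2-\sigma_j|\ge R$. By the choice of the steps, $K(i)|G(i)|\le k\,\omega(y^2)^L$. The linear factor of $q$ has absolute value at most $k$. Therefore
$$K(i)|G(i)q(i)|\le k^2\big(\omega(y^2)|p(y^2)|\big)^L\le k^2\,3^{-L}K(i^*)|G(i^*)|.$$
There are at most $k$ such indices and $3^L\ge k^4$. Summing gives the required inequality.

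*The size of $q$.* For $u\in[2k^2,3k^2]$ we have $\omega(u)\ge h_je^{-\lambda u}$, while $\omega(\sigma_j)\le h_j$. So Lemma 4.6 gives $|p(u)|\le e^{\lambda u}\le e^{3k/(2L)}$ on this interval. By Fact 2.4, $|p|\le10^se^{3k/(2L)}$ on $[0,k^2]$. Since $sL\le k/4$, we get $\|q\|\le k\,10^{k/4}e^{3k/2}\le e^{3k}$. □

### 4.4 Proof of Theorem 1.3

Now let $f$ be Boolean, so $m=2$. We may assume that $k$ exceeds any given absolute constant. For smaller $k$, take $S=[k]$: some input has $|f(a)-\mathbf E[f]|\ge1/2$.

When $G$ is identically zero, we will perturb $\kappa$ so that (1) becomes exact. This moves its roots off the negative axis, and the following lemma allows for that. Let
$$\Sigma=\{z\ne0:|\arg(-z)|<\pi/6\}.$$

**Lemma 4.7.** *Let $k$ be sufficiently large. Suppose that $J:\{0,\ldots,k-1\}\to\{-1,0,1\}$ satisfies a real linear recurrence of order less than $D$ whose characteristic roots all lie in $\Sigma$. Then $J(i)=b(-1)^i$ for a constant $b$.*

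*Proof of Theorem 1.3.* Suppose that $\eta<(c/150)^k$. We show that $f$ is parity-like. The sequence $G$ is integer-valued, $K(i)\ge c^k$ for all $0\le i\le N$, and $e^5<150$. So Corollary 4.5 forces $G$ to be identically zero.

Let $J(i)=F(i+1)-F(i)$ and $\tilde w=w/(z-1)$. Then $\tilde w\star J=G=0$ on $\{0,\ldots,N\}$. Consider the matrix
$$A=\big(J(i+j)\big)_{0\le j<D,\ 0\le i\le N},$$
and identify polynomials with their coefficient vectors. By (1), every entry of $A\kappa$ has absolute value at most $2\eta$.

Take a largest nonsingular submatrix of $A$. Its entries lie in $\{-1,0,1\}$ and its determinant is a nonzero integer. Cramer's rule gives a vector $\xi$, supported on its columns, with
$$A\xi=A\kappa,\qquad\|\xi\|_1\le2D\cdot D!\,\eta\le2^k\eta<(c/2)^k.$$
(If $A=0$, take $\xi=0$.) Put $\tilde\kappa=\kappa-\xi$. Then $(\tilde\kappa\star J)(j)=0$ for $0\le j<D$. The leading coefficient of $\kappa$ is at least $c^N$, so $\deg\tilde\kappa=N$.

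For $z\notin\Sigma$ we have
$$|1-\mu_l+\mu_lz|\ge\tfrac12\max(1-\mu_l,\mu_l|z|)\ge\tfrac c2\max(1,|z|).$$
Hence $|\kappa(z)|\ge(c/2)^N\max(1,|z|)^N>|\xi(z)|$, and all roots of $\tilde\kappa$ lie in $\Sigma$.

Apply Lemma 2.5 to $J$, $\tilde w$ and $\tilde\kappa$, with $d=D-1$. It shows that $J$ satisfies the hypothesis of Lemma 4.7. So $J(i)=b(-1)^i$, which gives $F(i+2)=F(i)$ for all $i$. Thus $f$ is parity-like. □

*Proof of Lemma 4.7.* Assume $J\ne0$, and extend $J$ to all $i\ge0$ by the recurrence. Let $\gamma$ be the minimal polynomial of the extended sequence. Its degree $r$ satisfies $1\le r<D$, and its roots lie in $\Sigma$.

The matrix $(J(i+j))_{0\le i,j<r}$ is nonsingular. Otherwise, for some nonzero $p$ of degree less than $r$, the sequence $p\star J$ would begin with $r$ zeros. It would then vanish identically, contradicting minimality. So the monic form of $\gamma$ is determined by a nonsingular integer system, and we may scale $\gamma$ to have coprime integer coefficients.

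Let $n'=k-r+1$. Let $\Lambda\subset\mathbb Z^{n'}$ be generated by the coefficient vectors of $z^a\gamma$ for $0\le a<n'-r$. By Gauss's lemma, $\Lambda$ is primitive. Its orthogonal lattice has rank $r$ and contains the $r$ independent vectors $(J(i+j))_{0\le i<n'}$ for $0\le j<r$. Each has length at most $\sqrt k$, so $\det\Lambda\le k^{r/2}$.

On the other hand, every Gram–Schmidt vector of the basis $\gamma,z\gamma,\ldots$ is $\gamma$ times a monic polynomial. Its length is therefore at least $M(\gamma)$. It follows that
$$M(\gamma)^{k-2r+1}\le k^{r/2}.$$
Since $r\log k=o(k)$, we get $M(\gamma)<1.1$.

So the leading and constant coefficients of $\gamma$ are $\pm1$, and every root $\zeta$ satisfies $1/1.1<|\zeta|<1.1$. As $\zeta\in\Sigma$,
$$|1+\zeta|\le2\sin(\pi/12)+0.1<1.$$
Write $\gamma=(1+z)^a\gamma_0$ with $\gamma_0(-1)\ne0$. The positive integer $|\gamma_0(-1)|$ is the product of $|1+\zeta|$ over the roots of $\gamma_0$. Hence $\gamma_0$ has no roots, and $\gamma=\pm(1+z)^r$.

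Thus $(-1)^iJ(i)$ is a polynomial of degree less than $r$. It takes at most three values on $k>3r$ points, so it is constant. □

## 5 On the degree of polynomials taking few values

In [ST10], degree bounds for three-valued polynomials are proposed as a route to bounds on the minimal Fourier degree. Because Theorem 1.1 allows arbitrary values, we can argue in the opposite direction.

*Proof of Theorem 1.2.* Let the polynomial be $P$, and assume that its degree $d$ is less than $n$. Define $f(x)=(-1)^{|x|}P(|x|)$ on $\{0,1\}^n$, with the uniform distribution. This function is symmetric and takes at most $2m$ values. Multiplication by parity replaces each Fourier set by its complement, so $\hat f(S)=0$ for all $|S|<n-d$.

Suppose that $f=a+b(-1)^{|x|}$. Then $a=\hat f(\emptyset)=0$, so $P=b$ at $n+1$ points, and $P$ is constant. Hence $f$ is not parity-like. Theorem 1.1 gives a set $S$ with
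$$n-d\le|S|=O(m\sqrt n\log^{3/2}n).\qquad\square$$

In particular, a nonconstant polynomial with any three real values on $\{0,\ldots,n\}$ has degree $n-O(\sqrt n\log^{3/2}n)$ or more. Solving for $m$ gives a lower bound on the number of values.

**Corollary 5.1.** *For $0<\epsilon<1$, a nonconstant real polynomial of degree at most $(1-\epsilon)n$ takes $\Omega(\epsilon\sqrt n/\log^{3/2}n)$ distinct values on $\{0,\ldots,n\}$.*

Filmus [Fil22] defines $W(A,d)$ as the least $W$ such that every polynomial of degree at most $d$ mapping $\{0,\ldots,W\}$ into $A$ is constant. He expresses the junta threshold on the slice in terms of it. Counting roots gives $W(A,d)\le|A|d$.

**Corollary 5.2.** *For all sufficiently large $d$ and every nonempty $A\subset\mathbb R$ with $|A|\le\sqrt d/\log^2d$,*
$$W(A,d)\le d+O(|A|\sqrt d\log^{3/2}d).$$

*Proof.* Let $n=d+\lceil C|A|\sqrt d\log^{3/2}d\rceil$ for a large absolute constant $C$. For large $d$ we have $n\le2d$. Theorem 1.2 then excludes a nonconstant polynomial of degree at most $d$ that maps $\{0,\ldots,n\}$ into $A$. □

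For $1\le d\le n$, the polynomial $\binom xd$ takes $n-d+2$ values on $\{0,\ldots,n\}$. So $m$ values allow a deficit of $m-2$. We do not know whether the deficit is always $O(m)$. That would imply the constant-deficit conjecture of [GR97], and would replace the bound in Corollary 5.1 by $\Omega(\epsilon n)$.

## References

[BEK99] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.*, 79:22–46, 1999.

[BSW17] A. Borichev, M. Sodin, and B. Weiss. Spectra of stationary processes on Z. arXiv:1701.03407, 2017.

[CST12] G. Cohen, A. Shpilka, and A. Tal. On the degree of univariate polynomials over the integers. In *ITCS*, 2012. Also ECCC TR11-002.

[ET50] P. Erdős and P. Turán. On the distribution of roots of polynomials. *Ann. of Math.*, 51:105–119, 1950.

[Fil22] Y. Filmus. Junta threshold for low degree Boolean functions on the slice. arXiv:2203.04760, 2022.

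[GR97] J. von zur Gathen and J. R. Roche. Polynomials with two values. *Combinatorica*, 17(3):345–362, 1997.

[KLM+09] M. N. Kolountzakis, R. J. Lipton, E. Markakis, A. Mehta, and N. K. Vishnoi. On the Fourier spectrum of symmetric Boolean functions. *Combinatorica*, 29(3):363–387, 2009.

[MOS04] E. Mossel, R. O'Donnell, and R. A. Servedio. Learning functions of k relevant variables. *J. Comput. Syst. Sci.*, 69(3):421–434, 2004.

[PS76] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[SaT97] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[ST10] A. Shpilka and A. Tal. On the minimal Fourier degree of symmetric Boolean functions. ECCC TR10-178, 2010.

[SW26] X. Sun and C. Wang. Degree lower bounds for symmetric Boolean functions: breaking the prime-gap barrier. arXiv:2611.26446, 2026.

## A Proof of Lemma 2.5

Define a linear functional on polynomials of degree at most $N+d$ by $\mathcal L(z^i)=H(i)$. The hypotheses say that $\mathcal L(Uw)=0$ when $\deg U<N$, and that $\mathcal L(V\kappa)=0$ when $\deg V\le d$.

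Let $0\le i\le N+d-\deg\gamma$. By Bézout's identity, $z^i\gamma=Uw+V\kappa$ for some polynomials $U$ and $V$. Reducing $U$ modulo $\kappa$, we may assume $\deg U<N$. Then $V\kappa=z^i\gamma-Uw$ has degree at most $N+d$, so $\deg V\le d$. Hence $(\gamma\star H)(i)=\mathcal L(z^i\gamma)=0$. □
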